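\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Approximate Equilibrium from Arbitrary Starting States\\ in Social Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a social coordination game, each agent picks one of $m$ strategies and receives an intrinsic value for it, plus a reward for each friend who makes the same choice. Anshelevich and Sekar showed that an authority which first places all agents on one strategy can lead them, by best responses, to a $1.618$-Approximate Equilibrium. We show that no constant guarantee survives without this reset. Suppose that $m\ge3$ and that the two rewards in any relationship differ by a factor of at most $\gamma$. From a worst-case starting state, the best stability factor that a schedule of best responses can guarantee is $\Theta(\min\{m,\gamma\})$. It is exactly $\gamma$ when $m\ge6\gamma+5$, and exactly $\min\{\gamma,2\}$ when $m=3$. Bounded incentives do not restore a constant guarantee. For every $\alpha\ge1$ we construct a game with $m,\gamma=O(\alpha^9)$ and a starting state from which no $\alpha$-Approximate Equilibrium can be reached, even if agents accept any unilateral move that costs them at most a factor $\alpha$. In all of our examples, every unanimous outcome is an exact Nash Equilibrium.
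\end{abstract}

\section{Introduction}
People who choose a technology or a project weigh their own taste against the benefit of agreeing with others. When this benefit is shared unequally, a pure Nash Equilibrium may fail to exist. Anshelevich and Sekar~\cite{AS} showed that a modest incentive repairs the damage: in every such game one can efficiently find an outcome in which nobody gains more than a factor $\phi\approx1.618$ by switching. With three strategies the factor improves to $\sqrt2$, and with two strategies to $1$.

Their algorithms proceed by letting players deviate, but they differ in where they begin. The two-strategy algorithm works from any state. The three-strategy algorithm needs one strategy to be empty, and the general algorithm needs all players to share one strategy. An authority usually meets a population that has already made its choices, and moving everyone to one product is a drastic intervention. It is therefore natural to ask whether the constant guarantees can be made independent of the starting state. We consider two weaker forms of influence.

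\begin{enumerate}
\item \textbf{Scheduling.} The authority decides who moves next, and that player plays a best response. The following instance shows that this costs something.

\textbf{Example.} There are three strategies and nine players $i\in\mathbb Z_9$. Player $i$ values strategy $i\bmod3$ at $2$ and strategy $(i+1)\bmod 3$ at $1$. She gains $2$ from agreeing with player $i+4$ and $1$ from agreeing with player $i+6$. From a suitable state, exactly one player can improve at every step, and she at least doubles her utility (Proposition~\ref{prop:three}).

\item \textbf{Subsidized Moves.} The authority also names the destination, and multiplies the mover's utility there by $\alpha$. This is the same incentive that makes an $\alpha$-Approximate Equilibrium stable, now offered at every step on the way.
\end{enumerate}
We prove that neither form of influence yields a constant stability factor.

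\subsubsection*{The Model}
A Social Coordination Game (SCG) has $N$ players, each of whom may choose any of $m$ strategies. Player $i$ has an intrinsic utility $w_i^k\ge0$ for strategy $k$ and gains $v_{ij}\ge0$ from agreeing with player $j$. In a state $s$, her utility for strategy $k$ is
\[
u_i(k,s_{-i})=w_i^k+\sum_{j\ne i:\,s_j=k}v_{ij},
\]
and $u_i(s)=u_i(s_i,s_{-i})$. (In~\cite{AS}, $v_{ij}$ is written $\gamma_{ij}w(i,j)$.) The \emph{Maximum Relationship Imbalance} (MRI) is at most $\gamma$ if $v_{ij}\le\gamma v_{ji}$ for all $i,j$. We write $\gamma=\infty$ when there is no restriction. A state is an \emph{$\alpha$-Approximate Equilibrium} if $u_i(k,s_{-i})\le\alpha u_i(s)$ for all $i$ and $k$.

In a \emph{best-response move}, one player switches to a strategy of maximum utility and strictly gains. Let $R(m,\gamma)$ be the infimum of the $\alpha\ge1$ with the following property: in every SCG with $m$ strategies and MRI at most $\gamma$, and from every state, some sequence of best-response moves ends in an $\alpha$-Approximate Equilibrium. A switch of player $i$ to strategy $k$ is an \emph{$\alpha$-subsidized move} if $\alpha u_i(k,s_{-i})\ge u_i(s)$. Such moves include all improving moves.

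\subsection{Our Contributions}
Our first result determines the power of scheduling up to a constant factor.
\begin{itemize}
\item (Theorem~\ref{thm:main}) For all $m\ge3$ and $1\le\gamma\le\infty$,
\[
\min\Big\{\gamma,\ \max\Big\{2,\frac{m-5}{6}\Big\}\Big\}\ \le\ R(m,\gamma)\ \le\ \min\{\gamma,\ m-1\}.
\]
\end{itemize}
The two sides coincide when $m=3$, when $\gamma\le2$, and when $m\ge6\gamma+5$. The upper bounds are simple, and the main work is the lower bound. It applies to schedules of any length, chosen with full knowledge of the game. Our second result concerns an authority that can also pay for moves.
\begin{itemize}
\item (Theorem~\ref{thm:subsidy}) Let $\alpha\ge1$ and $m,\gamma\ge\lceil8\alpha\rceil^9$. There is an SCG with $m$ strategies and MRI at most $\gamma$, and a starting state, from which no sequence of $\alpha$-subsidized moves reaches an $\alpha$-Approximate Equilibrium.
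\end{itemize}
The incentive needed in the worst case is thus polynomial in $\min\{m,\gamma\}$. We do not determine the best exponent here, nor the best coefficient of $m$ in the first result. Table~\ref{tab} summarizes the bounds.

\textbf{Existence.} In each of our games, every state in which all players choose the same strategy is a Nash Equilibrium. The first step of the general algorithm of~\cite{AS} would therefore solve these instances exactly. The whole loss comes from the inability to take that step.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
Starting state and moves & $m=3$ & large $m$\\ \hline
chosen start~\cite{AS} & $\sqrt2$ & at most $1.618$\\
arbitrary start, best responses & $2$ & between $(m-5)/6$ and $m-1$\\
arbitrary start, $\alpha$-subsidized & at most $2$ & between $\Omega(m^{1/9})$ and $m-1$
\end{tabular}
\caption{The stability factor $\alpha$ that can be guaranteed when the MRI is unrestricted.}
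\label{tab}
\end{table}

\subsection{Related Work}
A game is weakly acyclic if a Nash Equilibrium can be reached from every state~\cite{Young}. Goemans, Mirrokni and Vetta~\cite{GMV} called the closed communicating classes of best-response dynamics \emph{sink equilibria}. In their language, $R(m,\gamma)$ is the threshold above which every sink equilibrium contains an approximate equilibrium.

Apart from~\cite{AS}, the closest work is that of Apt, Simon and Wojtczak~\cite{ASW1,ASW2} on coordination games on directed graphs, where each player has her own set of allowed strategies. They prove weak acyclicity for two strategies and for several classes of graphs. They also give a game whose strong equilibria cannot be reached from some states. Their results concern exact equilibria. Rahn and Sch\"afer~\cite{RS} show that in undirected polymatrix coordination games, coalitional moves that gain more than a factor $2$ always terminate. For SCGs, the only earlier lower bound on $R(m,\infty)$ that we know is $\sqrt2$, which follows from the three-player non-existence example of~\cite{AS}. No argument based on non-existence can give more than $\phi$.

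Balcan, Blum and Mansour~\cite{BBM} study another limited form of influence, in which a random fraction of the players temporarily follow advice. For congestion games, Skopalik and V\"ocking~\cite{SV} show that reaching an approximate equilibrium can take exponentially many moves. In our games it cannot be reached at all.

\textbf{Sources of the techniques.} Our first upper bound extends the two-strategy algorithm of~\cite{AS,CKO}. The second is a standard approximate-potential argument; compare~\cite{CR,COP}. The construction in Section~\ref{sec:br} couples many copies of a cycle modelled on the three-player example of~\cite{AS}. Its checkers are a form of Muller's C-element~\cite{MB}, and the construction in Section~\ref{sec:sub} is organized like a Johnson (twisted-ring) counter. Geometrically scaled weights are a familiar way to direct influence in local search reductions such as~\cite{SV}.

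\section{Preliminaries and Warm-up Results}
We first prove the two upper bounds. The sum $W_i=\sum_k u_i(k,s_{-i})=\sum_kw_i^k+\sum_jv_{ij}$ does not depend on the state. Call player $i$ \emph{content} if $u_i(s)\ge W_i/m$.

\begin{proposition}\label{prop:sweep}
For $m\ge2$ and any starting state, the following algorithm reaches an $(m-1)$-Approximate Equilibrium in at most $mN$ best-response moves.
\end{proposition}
\begin{quote}
\textbf{Algorithm:} For $k=1,\dots,m$ in turn: while some player at strategy $k$ is not content, let her best-respond.
\end{quote}
\begin{proof}
A best response is worth at least the average $W_i/m$, so each mover strictly gains and is content on arrival. Nobody enters $k$ during iteration $k$, so that iteration has at most $N$ moves. Nobody leaves $k$ afterwards, so the players who remain there or arrive later stay content. At the end everyone is content, and a deviation yields at most $W_i-u_i(s)\le(m-1)u_i(s)$.
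\end{proof}

\begin{proposition}\label{prop:pot}
If the MRI is at most $\gamma<\infty$, then a $\gamma$-Approximate Equilibrium can be reached from any state by best-response moves.
\end{proposition}
\begin{proof}
Let $\Phi(s)=\sum_iw_i^{s_i}+\sum_{\{i,j\}:s_i=s_j}\sqrt{v_{ij}v_{ji}}$. We have $\gamma^{-1/2}v_{ij}\le\sqrt{v_{ij}v_{ji}}\le\gamma^{1/2}v_{ij}$. A move of $i$ to $k$ therefore changes $\Phi$ by at least $\gamma^{-1/2}u_i(k,s_{-i})-\gamma^{1/2}u_i(s)$. Hence every sequence of moves that gain more than a factor $\gamma$ is finite.
\end{proof}

\textbf{Conventions.} We say that $i$ \emph{follows} $j$ with weight $v_{ij}$ when $v_{ij}>0$. All weights and intrinsic utilities that we do not mention are zero. In each construction, the total weight with which a player follows others exceeds each of her intrinsic utilities, so all unanimous states are Nash Equilibria.

A \emph{chain} behind a player consists of $L$ new players, called \emph{copiers}. The first copier follows that player with weight $1$, and each later copier follows the previous one with weight $1$. A copier's unique best response is the strategy of her predecessor. Chains will later allow us to reduce the MRI.

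\subsubsection*{Games with Three Strategies}
For each $i\in\mathbb Z_9$ take a \emph{train}, consisting of a \emph{head} $h_i$ and a chain behind her. Its last member is the \emph{tail} $\ell_i$. The train's \emph{home} strategy is $i\bmod3$ and its \emph{away} strategy is $(i+1)\bmod3$. The head has intrinsic utility $2$ at home and $1$ away. She follows $\ell_{i+4}$ with weight $2$ and $\ell_{i+6}$ with weight $1$. Initially trains $5,6,7,8$ are away and the others are home. The example in the introduction is the case $L=0$.

\begin{proposition}\label{prop:three}
For any $L\ge0$ and $1\le\alpha<2$, no sequence of best-response moves from this state reaches an $\alpha$-Approximate Equilibrium.
\end{proposition}
\begin{proof}
The utilities of $h_i$ are as follows.
\[
\begin{array}{cc|ccc}
\ell_{i+4}&\ell_{i+6}&\text{home}&\text{away}&\text{third strategy}\\ \hline
\text{home}&\text{home}&3&3&0\\
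\text{home}&\text{away}&2&4&0\\
\text{away}&\text{home}&3&1&2\\
\text{away}&\text{away}&2&2&2
\end{array}
\]
Initially the second row applies to $i=8,0$ and the third to $i=3,4$. So only $h_0$ can improve. She goes away and doubles her utility, and her copiers follow one at a time. Now the second row applies to $i=8,0$ and the third to $i=4,5$. So only $h_5$ can improve. She goes home and triples her utility, and her copiers follow. The trains that are away are now $6,7,8,0$, which is the starting state with all indices shifted by one. Thus every reachable state has exactly one available move, and that move gains at least a factor $2$.
\end{proof}

\section{Best-Response Dynamics}\label{sec:br}
The game above traps the authority by leaving it no choices. To obtain a large factor, we instead run many three-strategy cycles side by side and let the authority interleave them freely. Each cycle can be paused at certain points. However, the progress of every other cycle sends a token to the strategy that tempts the paused player. The player who has waited longest then gains a large factor by moving.

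\textbf{Construction.} Let $1\le\alpha<(n-1)/2$ for an integer $n$, and fix $\epsilon>0$ with $2\alpha\epsilon<1$ and $\alpha(2+\epsilon)<n-1$. There are $3n$ strategies, divided into $n$ cyclically ordered triples. Write $a^+$ and $a^-$ for the successor and predecessor of $a$ in its triple.

Each strategy $a$ has a train with home $a$ and away strategy $a^+$. The train consists of a head $h_a$ and then $3(n-1)$ \emph{checkers}, with a chain of length $L\ge1$ behind the head and behind each checker. Its last copier is the tail $\ell_a$. There is also a \emph{token} $p_{a,c}$ for each ordered pair of strategies from different triples. All weights are $1$.
\begin{itemize}
\item The token $p_{a,c}$ follows $\ell_{a^+}$ and $\ell_c$. Her intrinsic utility is $2\epsilon$ for $a^+$, and $\epsilon$ for each of $c$ and $c^+$.
\item The head $h_a$ follows all tokens $p_{a,c}$. Her intrinsic utility is $2+\epsilon$ for $a$.
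\item Train $a$ has one checker for each token $p_{b,a^+}$. She follows that token and her predecessor in the train. Her intrinsic utility is $\epsilon$ for each of $a$ and $a^+$.
\end{itemize}
Suppose that every train member is home or away, and that every token $p_{a,c}$ is at $a^+$, $c$ or $c^+$. Then the best responses are the following, and they preserve this condition.
\begin{itemize}
\item[(T)] The best response of $p_{a,c}$ is $a^+$ if $\ell_{a^+}$ is home. Otherwise it is the strategy of $\ell_c$.
\item[(H)] The best response of $h_a$ is $a^+$ if at least three of her tokens are there. Otherwise it is $a$. (Any strategy $d\ne a^+$ holds at most two of her tokens, namely $p_{a,d}$ and $p_{a,d^-}$, and $a$ holds none.)
\item[(C)] If the predecessor of a checker in train $a$ is at $a$ and her token is at $a^+$, then $a$ and $a^+$ are both best responses, and she cannot move. Otherwise her unique best response is the strategy of her predecessor. (Her token is never at $a$.)
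\end{itemize}
For the starting state, choose one strategy $a$ in each triple. Put trains $a$ and $a^+$ at home, train $a^-$ away, and every token at her best response. In this section, ``reachable'' means reachable from the starting state by best-response moves.

The \emph{target} of train $a$ is its away strategy if $\ell_{a^+}$ is home, and its home otherwise. A train is \emph{active} if its tail is not at its target.

\begin{lemma}\label{lem:trains}
In every reachable state, each triple has exactly one active train. In each train, the members at the target form a prefix. A head who is at her target is playing her best response.
\end{lemma}
\begin{proof}
The claims hold initially. By (T), the tokens of $h_a$ move only to $a^+$ while her target is away, and never to $a^+$ while it is home. By (H), token moves therefore preserve the last claim. A train member other than the head moves only to join her predecessor. So the only train member in a triple who can move is the first member of the active train who is not at the target. Her move extends the prefix. If she is the tail $\ell_a$, then train $a$ becomes inactive and the target of train $a^-$ flips. That train becomes active, with an empty prefix.
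\end{proof}

We call a period of activity a \emph{trip}. By the last proof, the trips in a triple alternate between outward and homeward, and a trip of train $a$ is followed by a trip of train $a^-$. The checkers prevent a token from sitting still until her tail comes back.

\begin{lemma}\label{lem:stale}
At the moment when $\ell_c$ completes a homeward trip, no token $p_{a,c}$ is at $c$.
\end{lemma}
\begin{proof}
Consider the period that has just ended, during which $\ell_c$ was away. By (T), the token $p_{a,c}$ could not enter $c$ in this period. It suffices to find one moment in it at which she was not at $c$. If the period began with the starting state, that state will do. Otherwise it began when an outward trip of train $c$ ended, so it contains a whole homeward trip of train $c^-$. In that trip the checker of $p_{a,c}$ left $c$. By (C), the token was not at $c$ then.
\end{proof}

\begin{proposition}\label{prop:many}
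For any $L\ge1$, no reachable state of this game is an $\alpha$-Approximate Equilibrium.
\end{proposition}
\begin{proof}
Suppose that some sequence of moves ends in such an equilibrium $s$. In $s$, every token is with one of the two tails she follows. Otherwise she would have utility at most $2\epsilon$ and could obtain at least $1$.

Consider an active train $a$ and its first member $i$ who is not at the target. She is not a copier, since a copier in this position has utility $0$. Suppose that the trip is homeward. Then $i$ is at $a^+$ and $\ell_{a^+}$ is not, so no token $p_{a,c}$ or $p_{b,a^+}$ is at $a^+$. Hence $i$ has utility at most $\epsilon$ and could obtain at least $1$, a contradiction. The same contradiction arises if the trip is outward and $i$ is a checker. So in every triple the current trip is outward, and nobody has yet moved in it.

Let $a$ be an active train whose current trip began earliest. Throughout this trip $\ell_{a^+}$ has been home, so the tokens of $h_a$ could move only to $a^+$. We claim that at least $n-1$ of them are at $a^+$ in $s$.

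If the trip began with the starting state, then all of them have been at $a^+$ throughout. Otherwise, consider any other triple. Its current trip began later, when some tail $\ell_c$ completed a homeward trip. That tail is still at $c$. By Lemma~\ref{lem:stale}, the token $p_{a,c}$ was not at $c$ then, and she cannot have entered $c$ since. She must therefore be with her other tail, at $a^+$. This gives one token for each of the other $n-1$ triples.

Thus $h_a$ has utility $2+\epsilon$ and can obtain at least $n-1>\alpha(2+\epsilon)$, a contradiction.
\end{proof}

\subsection{Bounded Relationship Imbalance}
So far all relationships have been one-way. We now show that any imbalance larger than $\alpha$ is enough.

\begin{lemma}\label{lem:mri}
Let $1\le\alpha<\gamma<\infty$, and consider the game of Proposition~\ref{prop:three} or~\ref{prop:many}, with $\alpha$ in the range stated for that game. For a suitable $L$, its weights and intrinsic utilities can be changed so that the MRI is $\gamma$, the reachable states are unchanged, and none of them is an $\alpha$-Approximate Equilibrium.
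\end{lemma}
\emph{(Proof Sketch)} Fix $\theta\in(\alpha,\gamma)$. A copier who values her successor $\theta$ times less than her predecessor still gains more than a factor $\alpha$ by copying. Her successor may value the same relationship $\gamma$ times more than she does. So the stakes can grow by a factor $\gamma/\theta>1$ at each link of a chain. With long chains, every other reverse influence becomes negligible. Appendix~A has the complete proof. $\blacksquare$

\begin{theorem}\label{thm:main}
For all $m\ge3$ and $1\le\gamma\le\infty$,
\[
\min\Big\{\gamma,\ \max\Big\{2,\frac{m-5}{6}\Big\}\Big\}\ \le\ R(m,\gamma)\ \le\ \min\{\gamma,\ m-1\}.
\]
\end{theorem}
\begin{proof}
Propositions~\ref{prop:sweep} and~\ref{prop:pot} give the upper bound. Let $\alpha\ge1$ be smaller than the left side. If $\alpha<2$, use Proposition~\ref{prop:three}. Otherwise use Proposition~\ref{prop:many} with $n=\lfloor m/3\rfloor$, noting that $(n-1)/2\ge(m-5)/6$. If $\gamma$ is finite, apply Lemma~\ref{lem:mri}. Finally, add empty strategies with no intrinsic utility until there are $m$. Nobody ever moves to them.
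\end{proof}

\begin{corollary}
We have $R(3,\gamma)=\min\{\gamma,2\}$, and $R(m,\gamma)=\gamma$ whenever $m\ge6\gamma+5$.
\end{corollary}

\textbf{Discussion.} By the proof of Proposition~\ref{prop:pot}, players who switch only for a gain above $\gamma$ settle down under every schedule. When $m\ge6\gamma+5$, the best schedule gives no better worst-case factor. In this range, a designer who cannot choose the starting state benefits from sharing rewards more evenly, but gains nothing in the worst case from controlling the order of moves.

\section{Incentivizing Moves}\label{sec:sub}
The tokens of Section~\ref{sec:br} are steered by small differences in utility, which a subsidy could overturn. A different construction withstands subsidies.

\begin{theorem}\label{thm:subsidy}
Let $\alpha\ge1$ and $m,\gamma\ge\lceil8\alpha\rceil^9$. There is an SCG with $m$ strategies and MRI at most $\gamma$, and a starting state, from which no sequence of $\alpha$-subsidized moves reaches an $\alpha$-Approximate Equilibrium.
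\end{theorem}

Put $A=\lceil8\alpha\rceil$. We may assume $m=\gamma=A^9$, since our players will have positive utility and so will never move to an added empty strategy.

The game is a counter with six phases, whose signals are carried by large families of players. A family gathered at one strategy pulls strongly toward it, while a family spread over all strategies has almost no effect. The authority could try to stall the counter by leaving stragglers behind. We therefore use one kind of player to advance the counter and another to force the stragglers along.

\textbf{Players.} Subscripts of players and counts are taken modulo $6$. For each $t$ and each ordered pair $(a,c)$ of distinct strategies, there are a pair of \emph{twins} $X_t(a,c)$, a \emph{cleaner} $Y_t(a,c)$ and an \emph{advancer} $Z_t(a,c)$. Their \emph{own} strategies are $a$ and $c$. They are \emph{up} when at $a$ and \emph{down} when at $c$. We identify $X_t(a,c)$ with $X_{t+3}(c,a)$, so a twin is up under one of her names exactly when she is down under the other.

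For a strategy $e$, let $x_t(e)$, $y_t(e)$ and $z_t(e)$ count the players at $e$ in the families $X_t(e,\cdot)$, $Y_t(e,\cdot)$ and $Z_t(e,\cdot)$. Let $\bar y_t(e)$ count the players at $e$ in $Y_t(\cdot,e)$. Note that $x_{t+3}(c)$ is the number of down twins in $X_t(\cdot,c)$.

\textbf{Utilities.} Each player has a \emph{nominal value} for each of her own strategies. For a twin in $X_t(a,c)$ these are
\begin{align*}
\text{up:}\quad&1+A\cdot[\text{other twin at }a]+A^{-5}y_t(a)+A^{-7}z_{t-1}(a),\\
\text{down:}\quad&1+A\cdot[\text{other twin at }c]+A^{-5}y_{t+3}(c)+A^{-7}z_{t+2}(c),
\end{align*}
which is consistent with the identification. The up value of every cleaner and advancer is $A$. Their down values are
\begin{align*}
Y_t(a,c):\quad&1+A^{-5}\big(x_{t+3}(c)+y_{t+2}(c)\big),\\
Z_t(a,c):\quad&D_t(c):=1+A^{-1}\big(x_{t+3}(c)+\bar y_t(c)\big)\\
&\qquad\qquad\quad+A^{-3}\big(y_{t+2}(c)+y_{t+3}(c)+z_{t+2}(c)\big).
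\end{align*}
We realize these values as follows. The constant terms are intrinsic utilities, and twins follow each other with weight $A$. For each count in her formulas, a player follows every member of the counted family, with the coefficient as weight. Weights add if a player occurs twice. Finally, for all $i,j$ other than a pair of twins, we simultaneously replace $v_{ij}$ by $v_{ij}+v_{ji}/m$. The MRI is then at most $m$.

Initially all twins in $X_{-2},X_{-1},X_0$ and all cleaners in $Y_{-1},Y_0$ are up. The other cleaners and all advancers are down.

Let $V$ be a player's nominal value for one of her own strategies, and $V'$ her nominal value for the other. We say that she is \emph{pinned} to the first if
\begin{equation}\label{eq:pin}
V\ge A\ \text{ and }\ V'\le7,\qquad\text{or}\qquad V\ge A^2/2\ \text{ and }\ V'\le2A.
\end{equation}

\begin{lemma}\label{lem:pin}
Along any sequence of $\alpha$-subsidized moves from the starting state, players use only their own strategies, and no player leaves a strategy to which she is pinned. If a state of the sequence is an $\alpha$-Approximate Equilibrium, then every pinned player is at the strategy to which she is pinned.
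\end{lemma}
\begin{proof}
Suppose that all players use their own strategies, and let the nominal value of any other strategy be $0$. True utilities exceed nominal values for two reasons.

First, a member of a family counted at $e$ may be elsewhere. Each family has at most one member at any given strategy other than $e$, or two in the case of twins. The excess at any one strategy is largest for an advancer, and is at most $3A^{-1}+3A^{-3}\le4/A$.

Second, we added reverse weights. Before that step, a twin was followed with total weight $2(m-1)(A^{-1}+A^{-5})$, not counting the other twin. The totals for a cleaner and an advancer were $(m-1)(A^{-1}+2A^{-3}+3A^{-5})$ and $(m-1)(A^{-3}+2A^{-7})$. So each player's reverse weights sum to at most $3/A$.

The total excess is at most $7/A<1/\alpha\le1$. An own strategy is worth at least $1$, so no subsidized move leads to any other strategy. Both cases of~\eqref{eq:pin} give $V\ge\alpha(V'+1)$. Hence the pinned strategy is worth more than $\alpha$ times the other one.
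\end{proof}

Call a strategy $c$ \emph{$t$-ready} if $D_t(c)\le A^2$. In that case
\begin{equation}\label{eq:ready}
x_{t+3}(c)+\bar y_t(c)\le A^3-1,\qquad y_{t+2}(c)+y_{t+3}(c)+z_{t+2}(c)\le A^5.
\end{equation}
If $c$ is not $t$-ready, then the advancers $Z_t(\cdot,c)$ are pinned down.

\textbf{Phases.} Fix a finite sequence of $\alpha$-subsidized moves, and index its states by times $0,1,2,\dots$. Let $T_{-2}=0$. For each integer $t\ge-1$, let $T_t$ be the first time $\sigma\ge T_{t-1}$ such that at least $A^7$ strategies have each been $t$-ready at some time in $[T_{t-1},\sigma]$. If there is no such time, let $T_t=\infty$. Initially $D_{-1}$ and $D_0$ equal $1$ everywhere, so $T_{-1}=T_0=0$. \emph{Phase $t$} consists of the times in $[T_t,T_{t+1})$, and may be empty.

When $T_t$ is finite, fix a set $Q_t$ of $A^7$ strategies that were $t$-ready in $[T_{t-1},T_t]$. We say that $Y_j$ is \emph{suppressed} in a phase if there is a set $E$ of at most $2A^3$ strategies such that every $Y_j(a,e)$ with $e\notin E$ is pinned down throughout the phase. We use the same term for $Z_j$.

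\begin{lemma}\label{lem:phase}
Every time belongs to some phase $t\ge0$. Throughout phase $t$, the cleaners $Y_t(\cdot,c)$ with $c\in Q_t$ are pinned up, and $Y_{t+2}$, $Y_{t+3}$, $Y_{t+4}$, $Z_{t+2}$ and $Z_{t+3}$ are suppressed.
\end{lemma}
\emph{(Proof Sketch)} When $c$ is $t$-ready, almost all players in $X_t(\cdot,c)$ and $Y_t(\cdot,c)$ are up. Summed over $c\in Q_t$, they form a crowd at all but $2A^3$ strategies. These crowds suppress the families that could release them, so they stay up for long enough. Appendix~B carries out the induction. $\blacksquare$

\begin{proof}[Proof of Theorem~\ref{thm:subsidy}]
Suppose that a state in phase $t$ is an $\alpha$-Approximate Equilibrium. By Lemmas~\ref{lem:pin} and~\ref{lem:phase}, at every strategy
\[
y_t\ge A^7-1,\qquad y_{t+2},\ y_{t+3},\ y_{t+4},\ z_{t+2},\ z_{t+3}\le2A^3.
\]
We now apply~\eqref{eq:pin} and Lemma~\ref{lem:pin} five times.
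\begin{enumerate}
\item Each twin in $X_t$ has up value at least $A^2$ and down value at most $2A$. So all of them are up, and $x_{t+3}\equiv0$.
\item Each cleaner in $Y_t$ then has down value at most $2$. So $\bar y_t\equiv0$.
\item Now $D_t\le7$ everywhere. So all of $Z_t$ is up, and $z_t\equiv A^9-1$.
\item Each twin in $X_{t+1}$ then has up value at least $A^2$ and down value at most $2A$. So $x_{t+4}\equiv0$.
\item Each cleaner in $Y_{t+1}$ then has down value at most $2$. So $\bar y_{t+1}\equiv0$.
\end{enumerate}
It follows that $D_{t+1}\le7$ everywhere, so every strategy is $(t+1)$-ready. Then $T_{t+1}$ is at most the present time, which contradicts the state being in phase $t$.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs from Section 3}
\noindent\textbf{Lemma~\ref{lem:mri}.} Let $1\le\alpha<\gamma<\infty$, and consider the game of Proposition~\ref{prop:three} or~\ref{prop:many}, with $\alpha$ in the range stated for that game. For a suitable $L$, its weights and intrinsic utilities can be changed so that the MRI is $\gamma$, the reachable states are unchanged, and none of them is an $\alpha$-Approximate Equilibrium.

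\begin{proof}
Fix $\theta\in(\alpha,\gamma)$ and let $\rho=\gamma/\theta>1$. For a large integer $r$, put $\delta=\rho^{-r}$ and $L=3r+1$. Give each player $i$ a scale $\lambda_i$: it is $\delta$ for a token, $\delta^2$ for a head or checker, and $\delta^3\rho^{j-1}$ for the $j$th copier of a chain. The last copier of a chain thus has scale $1$.

Multiply all $w_i^k$ and $v_{ij}$ by $\lambda_i$. Whenever $i$ followed $j$ with weight $v_{ij}$, let $j$ follow $i$ with weight $\lambda_iv_{ij}/\gamma$. No two players followed each other originally, so the MRI is now $\gamma$.

Dividing the utilities of player $j$ by $\lambda_j$ changes neither her best responses nor her gain factors. After this division she has her original utilities, plus an extra weight $\lambda_iv_{ij}/(\gamma\lambda_j)$ on each of her original followers $i$. A copier who is not last in her chain has one extra weight, equal to $\rho/\gamma=1/\theta$. For every other player $j$, each follower $i$ has $\lambda_i/\lambda_j\le\delta$. The extra weights of such a player total $O(\delta)$, with a constant independent of $r$.

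For large $r$, every copier therefore has extra weight at most $1/\theta<1$. Her unique best response is still the strategy of her predecessor. If she is elsewhere, she gains at least a factor $\theta>\alpha$ by moving there.

In the original game, the utilities of heads, checkers and tokens range over a finite set that does not depend on $L$. So for large $r$, all of their strict inequalities of the form $u_i(k,s_{-i})>u_i(k',s_{-i})$ or $u_i(k,s_{-i})>\alpha u_i(k',s_{-i})$ remain true. In particular, no originally reachable state becomes an $\alpha$-Approximate Equilibrium.

It remains to check that the extra weights create no new moves by breaking ties. In a reachable state of the original game, a player with several best responses is a head in the first game or a checker in the second, and she is playing one of them. Her only extra weight is on the first copier behind her. It suffices to show that this copier is with her, for then she strictly prefers to stay.

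In the first game, a head who is apart from her first copier has just moved, and no tail has moved since. So her best response is unique. In the second game, a checker who is apart from her first copier is the last member of the prefix in an active train $a$. If the trip is outward, her predecessor is at $a^+$, so there is no tie by (C). If it is homeward, her token was not at $a^+$ when she moved. By (T), the token cannot have entered $a^+$ since, because $\ell_{a^+}$ is away throughout the trip. Again there is no tie.
\end{proof}

\subsection{Proofs from Section 4}
\noindent\textbf{Lemma~\ref{lem:phase}.} Every time belongs to some phase $t\ge0$. Throughout phase $t$, the cleaners $Y_t(\cdot,c)$ with $c\in Q_t$ are pinned up, and $Y_{t+2}$, $Y_{t+3}$, $Y_{t+4}$, $Z_{t+2}$ and $Z_{t+3}$ are suppressed.

\begin{proof}
Let $t\ge-1$ with $T_t$ finite. For each $c\in Q_t$, fix a time $\tau_t(c)\in[T_{t-1},T_t]$ at which $c$ is $t$-ready. Call a pair $(a,c)$ \emph{$t$-certified} if $c\in Q_t$, $a\ne c$, and the cleaner $Y_t(a,c)$ and both twins $X_t(a,c)$ are up at time $\tau_t(c)$.

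By~\eqref{eq:ready}, for each $c\in Q_t$ there are at most $A^3$ values of $a$, including $a=c$, for which $(a,c)$ is not $t$-certified. Let $E_t$ be the set of strategies $a$ for which fewer than $A^7/2$ pairs $(a,c)$ are $t$-certified. Counting uncertified pairs gives $|E_t|\cdot A^7/2\le A^{10}$, so $|E_t|\le2A^3$.

If some time belonged to no phase, then $T_t$ would equal one time $\sigma$ for all large $t$. For such $t$, at time $\sigma$ we would have $x_t(a)\ge A^7/2$ for all $a\notin E_t$. By~\eqref{eq:ready}, only strategies in $E_t$ could then be $(t+3)$-ready, and they are too few to form $Q_{t+3}$. Phases $-2$ and $-1$ are empty, so the first claim follows.

We prove the following statements, for all $t$ and all $c\in Q_t$ at once, by induction on the time $\sigma$. They imply the remaining claims.
\begin{itemize}
\item[(a)] If $\tau_t(c)\le\sigma<T_{t+2}$, then the twins $X_t(a,c)$ of each $t$-certified pair $(a,c)$ are up and pinned up.
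\item[(b)] If $\tau_t(c)\le\sigma<T_{t+1}$, then all cleaners $Y_t(\cdot,c)$ are pinned up, and those of $t$-certified pairs are up.
\item[(c)] If $\sigma$ is in phase $t$, then $Y_{t+2}(\cdot,e)$ and $Z_{t+2}(\cdot,e)$ are pinned down for $e\notin E_{t-1}$. Also, $Y_{t+3}(\cdot,e)$, $Z_{t+3}(\cdot,e)$ and $Y_{t+4}(\cdot,e)$ are pinned down for $e\notin E_t$.
\end{itemize}

\emph{Positions.} The players said to be up in (a) and (b) are up at time $\sigma$. Indeed, either $\sigma=\tau_t(c)$, or they were up and pinned up at time $\sigma-1$ and Lemma~\ref{lem:pin} applies.

\emph{Statement (c).} Let $\sigma$ be in phase $t$. By these positions, $x_{t-1}(e)\ge A^7/2$ for $e\notin E_{t-1}$, and $x_t(e),y_t(e)\ge A^7/2$ for $e\notin E_t$. Whenever $x_{j+3}(e)$ or $y_{j+2}(e)$ is at least $A^7/2$, the players $Y_j(\cdot,e)$ and $Z_j(\cdot,e)$ have down value at least $A^2/2$ and up value $A$. They are therefore pinned down. Taking $j=t+2,t+3,t+4$ proves (c).

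\emph{Pinning in (a).} The moves between $\tau_t(c)$ and $\sigma$ are made from states in phases $t-1$, $t$ and $t+1$. In a phase where $Y_j$ is suppressed, at most $2A^3$ different members of $Y_j(c,\cdot)$ can move up, and likewise for $Z_j$. By (c) at earlier times, this bound applies to $Y_{t+3}$ in all three phases, and to $Z_{t+2}$ in the first two. In phase $t+1$, an advancer $Z_{t+2}(c,e)$ can move up only when $e$ is $(t+2)$-ready. By the definition of $T_{t+2}$, fewer than $A^7$ strategies are ever $(t+2)$-ready in that phase. Starting from~\eqref{eq:ready} at time $\tau_t(c)$, we obtain at time $\sigma$
\[
y_{t+3}(c)\le A^5+6A^3\le2A^5,\qquad z_{t+2}(c)\le A^5+4A^3+A^7\le2A^7.
\]
Both twins of a certified pair are up. So each has up value at least $A$ and down value at most $5$, and is pinned up.

\emph{Pinning in (b).} Now only phases $t-1$ and $t$ are involved, and (c) applies to $Y_{t+2}$ in both. Hence $y_{t+2}(c)\le A^5+4A^3$. The certified twins are up, so $x_{t+3}(c)\le2A^3$. Each cleaner in $Y_t(\cdot,c)$ therefore has down value at most $3$, and is pinned up. This completes the induction.
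\end{proof}

\end{document}
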